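# Universality of dynamic user equilibria: fixed point sets of computable maps as sets of equilibrium costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality of dynamic user equilibrium with route and departure time choice on networks of Vickrey point queues. For every computable self-map $G$ of $[0,1]^d$ we construct a finite acyclic network with rational data in which the equilibrium cost vectors of $d$ distinguished origin–destination pairs form exactly a rescaled copy of the fixed point set of $G$. The network has many origin–destination pairs, all paths are admitted, and all travellers share one fixed convex arrival penalty that vanishes on an on-time window. In this model, a subset of the cube containing a computable point is a rescaled set of equilibrium costs if and only if it is effectively closed. Moreover, one network has equilibria but no computable equilibrium cost vector. On that network no iterative method converges to an equilibrium with a computable error bound.

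**Keywords** Variational inequalities · Dynamic user equilibrium · Vickrey queues · Universality · Computability

**Mathematics Subject Classification** 90C33 · 90B20 · 65K15 · 03D78

## 1 Introduction

Let $\Lambda$ be a closed convex subset of a real Hilbert space and let $\mathcal A$ map $\Lambda$ into that space. The variational inequality problem (VIP) asks for $h^*\in\Lambda$ with

$$\langle \mathcal Ah^*,h-h^*\rangle\ge0\qquad\forall h\in\Lambda. \tag{1.1}$$

A principal infinite-dimensional example is dynamic user equilibrium (DUE), formulated in this way by Friesz et al. [8]. There $h$ lists the departure rates on the paths of a road network, and $\mathcal A$ is the effective delay operator $\Psi$. Han, Friesz and Yao [10] studied continuity of $\Psi$ and existence of equilibria for the point queues of Vickrey [20].

Several solvers for this problem build on the iteration of Tseng [19],

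$$y_n=P_\Lambda(h_n-\rho\mathcal Ah_n),\qquad h_{n+1}=y_n-\rho(\mathcal Ay_n-\mathcal Ah_n). \tag{1.2}$$

Thong et al. [18] gave strongly convergent adaptive versions for DUE. Okeke, Bello and Oyewole [14] gave a Bregman version and proposed it for computing DUE when $\Psi$ is Lipschitz continuous and pseudomonotone. As noted in [18], such hypotheses can hardly be checked on a given network. This raises two questions. What structure does the traffic problem have without them? And can its solutions always be computed to a prescribed accuracy?

Partial answers are known for related models. With route choice and one origin–destination (O-D) pair, equilibria are described by thin flows [5]. These can be computed in strongly polynomial time [22], although an equilibrium may have exponentially many phases [6]. Iryo [11] found a network with multiple equilibria. Graf and Harks [9] proved NP-hardness results for instantaneous equilibria.

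We show that the traffic problem contains every computable finite-dimensional fixed point problem. Given a computable $G:[0,1]^d\to[0,1]^d$, Theorem 3.10 provides a finite acyclic network with rational data, O-D pairs $w_1,\dots,w_d$ and rationals $\alpha,\beta>0$ such that

$$\{(v_{w_1}(h),\dots,v_{w_d}(h)):h\text{ is a DUE}\}=\{\alpha\mathbf 1+\beta u:G(u)=u\}. \tag{1.3}$$

Here $v_w$ is the equilibrium cost of the pair $w$, and the horizon is any sufficiently long interval. Section 4 derives a converse and the consequences for algorithms.

Our networks have many O-D pairs and use the particular penalty (2.3). It has an on-time window, as in [2], and vanishes to eighth order at the ends of that window. We make no claim for a single O-D pair or for piecewise linear penalties.

The closest precedents are Datta's universality theorem for Nash equilibria [7], the computable maps without computable fixed points of Orevkov [15] and Baigger [1], and their use for exchange economies by Richter and Wong [16]. In [16] general computable functions are part of the data. Here the data are finitely many rationals, so the traffic itself has to carry out the computation. We borrow the encoding of polynomials by matrix products from the theory of rational series [17]. Lemma 3.7 uses an entropy of the kind introduced by Bramson [3] for first-in-first-out fluid networks.

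## 2 Preliminaries

Write $I=[0,1]$, $s^+=\max\{s,0\}$, and $|J|$ for the measure of a set $J$.

**Definition 2.1.** A *network* is a finite acyclic directed graph with capacities $\nu_e>0$, free-flow times $\tau_e>0$, O-D pairs $w$ with demands $Q_w>0$, and a target time $T_A$. All these numbers are rational. The set $\mathcal P_w$ consists of all paths joining the pair $w$. For a horizon $[t_0,t_1]$,

$$\Lambda=\Big\{h=(h_p):h_p\in L^2_+[t_0,t_1],\ \sum_{p\in\mathcal P_w}\int h_p=Q_w\ \ \forall w\Big\}.$$

If the arc $e$ has inflow rate $g_e$, a traveller entering at time $\theta$ leaves at $\theta+U_e(\theta)+\tau_e$, where

$$U_e(\theta)=\max_{s\le\theta}\int_s^\theta(g_e/\nu_e-1). \tag{2.1}$$

This is the model of [10]. The exit time is nondecreasing in $\theta$, the outflow rate is at most $\nu_e$, and $U_e$ is absolutely continuous. Almost everywhere,

$$g_e=\nu_e(1+U_e')\ \text{ on }\{U_e>0\},\qquad g_e\le\nu_e\text{ and }U_e'=0\ \text{ on }\{U_e=0\}. \tag{2.2}$$

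Composing exit times along $p$ gives the arrival time $a_p(t)$ for departure at $t$. Throughout, the penalty is the convex function

$$f(s)=\begin{cases}\frac1{16}-\frac12(s+1),&s\le-1,\\[2pt] \frac1{16}\operatorname{dist}(s,I)^8,&-1\le s\le2,\\[2pt] \frac1{16}+s-2,&s\ge2.\end{cases} \tag{2.3}$$

The function $\Phi(s)=s+f(s)$ has slopes in $[\frac12,2]$. The effective delay is

$$\Psi_p(t,h)=a_p(t)-t+f(a_p(t)-T_A).$$

Let $v_w(h)$ be its minimum over $p\in\mathcal P_w$ and $t\in[t_0,t_1]$. A flow $h\in\Lambda$ is a *DUE* if $\Psi_p(t,h)=v_w(h)$ for all $p\in\mathcal P_w$ and almost every $t$ with $h_p(t)>0$. This is equivalent to (1.1) with $\mathcal A=\Psi$ [8]. Statements about the users of a path are understood up to null sets.

Delays are bounded in terms of the network alone, and $f$ is coercive. Hence there is $R_0$ such that $\Psi_p(t,h)>\Psi_p(0,h)$ whenever $|t|\ge R_0$. We call a horizon *long* if it contains $[-R_0,R_0]$. For long horizons, minima over departure times may be taken over $\mathbb R$.

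**Definition 2.2** (see [21]). A point is *computable* if a Turing machine approximates it to any requested accuracy. A map is *computable* if a machine does the same for its values, given approximations of the argument. Such maps are continuous. A compact set is *effectively closed* if its complement is a computably enumerable union of rational open balls. In a cube, these sets are exactly the zero sets of computable functions.

**Lemma 2.3.**

(i) [13] Every computably enumerable set of integer vectors is the set of parameter values for which some fixed integer polynomial has a zero in positive integers. The polynomial can be found effectively.

(ii) [1, 15]; see also [4]. Some computable self-map of $[0,1]^2$ has no computable fixed point.

**Lemma 2.4.** *If, in a DUE, the users of $p$ arrive at rate at most $\nu$, then $h_p\le2\nu$ almost everywhere.*

*Proof.* On the closed set of optimal departure times, $\Phi(a_p(t)-T_A)-t$ is constant. For $s<t$ in this set, $\int_s^th_p\le\nu(a_p(t)-a_p(s))\le2\nu(t-s)$. Outside the set $h_p$ vanishes. □

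For $u\in I^d$ define $\Gamma(u)=(x,y)\in I^{2d}$ by

$$(1+x_i)^8=1+255u_i,\qquad(1+x_i)^8+(1+y_i)^8=257. \tag{2.4}$$

**Lemma 2.5.** *Let $Z\subset I^d$ be effectively closed. There are nonnegative rational $q\times q$ matrices $M_1,M_2$, each with entry sum at most $\frac14$, a vector $c\in\mathbb Z^q$, and a map $s:I^{2d}\to I^q$ whose coordinates have the form $z_k$ or $1-z_k$, such that*

$$u\in Z\iff\langle c,M_{j_1}\cdots M_{j_n}s(\Gamma(u))\rangle\ge0\quad\text{for all }n\ge0,\ j_1,\dots,j_n\in\{1,2\}.$$

*Proof.* Let $\mathcal H$ be the set of $(\gamma,\gamma_0)\in\mathbb Z^{2d+1}$ with $\langle\gamma,z\rangle<\gamma_0$ on $\Gamma(Z)$. By compactness, $\mathcal H$ is computably enumerable. The injective map $\Gamma$ takes values in one level set of the strictly convex function $\sum_k(1+z_k)^8$. So if $u\notin Z$, the gradient of this function at $\Gamma(u)$ strictly separates $\Gamma(u)$ from the compact set $\Gamma(Z)$. After a rational perturbation and scaling, some member of $\mathcal H$ satisfies $\langle\gamma,\Gamma(u)\rangle>\gamma_0$.

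By Lemma 2.3(i) there is an integer polynomial $P$ in a vector $\mathbf n$ of positive integers with $\mathcal H=\{(\gamma(\mathbf n),\gamma_0(\mathbf n)):P(\mathbf n)=0\}$. Here the entries of $(\gamma,\gamma_0)$ are differences of disjoint pairs of coordinates of $\mathbf n$. Put

$$F(\mathbf n,z)=\gamma_0(\mathbf n)-\langle\gamma(\mathbf n),z\rangle+P(\mathbf n)^2\sum_l n_l.$$

If $P(\mathbf n)\ne0$, then $F(\mathbf n,\cdot)\ge0$ on $I^{2d}$. Hence $u\in Z$ if and only if $F(\mathbf n,\Gamma(u))\ge0$ for all $\mathbf n$.

Let $\sigma(\mathbf n,z)$ list the products of the $z_k$ and the $1-z_k$ with all monomials in $\mathbf n$ of degree at most $\deg F$. Then $F=\langle c,\sigma\rangle$ for an integer vector $c$. Increasing $n_1$ by one, and permuting the coordinates of $\mathbf n$ cyclically, act on $\sigma$ by nonnegative integer matrices. These two operations reach every $\mathbf n$ from $\mathbf 1$. Take $s(z)=\sigma(\mathbf 1,z)$ and multiply both matrices by a small positive rational. □

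## 3 Main result

We first describe the network and then determine its equilibrium costs.

**Assumption 3.1.** The map $G:I^d\to I^d$ is computable, and the horizon is long.

We use two conventions. First, we allow free-flow times of either sign, called *shifts*, and take $T_A=0$. This is harmless, because our graph is acyclic, origins are sources and destinations are sinks. Indeed, choose a rational vertex function $\pi$ that is $0$ at origins, equals a common value $T_A$ at destinations, and increases rapidly along arcs. Adding $\pi(\text{head})-\pi(\text{tail})$ to each free-flow time makes it positive. This only translates the queues in time and adds $T_A$ to every cost.

Second, we specify each O-D pair by its *routes*, which are sequences of *listed* arcs with $\tau_e=0$. Distinct listed arcs have no common vertex. Each route has private *connectors* joining its origin, its successive listed arcs and its destination. The only exception is that an arc called an entrance starts at the origin itself. Connectors carry the shifts, and their capacity is twice the largest listed capacity. A *free route* has one listed arc and no shifts.

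**Construction 3.2.** The large integers $L,R,H,N,\mathcal N_0,D$ will be fixed in this order.

**Step 1 (lenses).** Write $\{f\le H\}=[\theta_-,\theta_+]$. A *lens* is an arc of capacity $N$ with its own O-D pair of demand $N(\theta_+-\theta_-)+1$. This pair has a free route through the lens. It also has a bypass, consisting of a private arc whose capacity exceeds the demand, followed by the shift $H$.

Exactly one other route passes through the lens. The lens is *contracting* if that route has the shifts $\theta_+-3$ before it and $\frac32-\theta_+$ after it. It is *dilating* if these shifts are $\theta_-+3$ and $-\theta_--6$.

Let $\varphi(t)=t/\mu+b$ with $\mu\in\{1,2,4\}$. A route *crosses $e$ along $\varphi$* if it passes, in order, through $\log_2\mu$ contracting lenses, the shift $b$, the arc $e$, the shift $-b$, and $\log_2\mu$ dilating lenses. We denote these data by $\varphi_{pe},\mu_{pe}$. Unless stated otherwise, $\varphi_{pe}$ is the identity.

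**Step 2 (gauges).** A *gauge* of capacity $\mathcal N$ is a finite set of arcs, called *lanes*, which share this capacity equally. Certain O-D pairs, its *residents*, have a free route through every lane. Each lane is also crossed by exactly one other route, along $\varphi(t)=\frac12+(t-\frac12)/\mu$ with $\mu=2$ or $4$.

**Step 3 (dials).** A *dial* is an O-D pair of demand $1$ with a plus route and a minus route. Its *setting* is the mass on the plus route. Each of the two routes ends with a separate arc of capacity $1$.

A dial *reads a gauge positively* if its plus route crosses one lane with $\mu=4$ and its minus route crosses another with $\mu=2$. For a *negative* reading the two values of $\mu$ are exchanged. Either way the dial brings mass exactly $1$ to the gauge.

Every dial owns a gauge of capacity $\mathcal N_0$, one lane of which its plus route crosses with $\mu=2$. The other lanes serve the readers. The only resident is a new O-D pair with no other routes. Its demand is $\mathcal N_0+1$ minus the number of readers. Put $\varepsilon=(2\mathcal N_0)^{-8}/16$.

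**Step 4 (testers).** Let $Z\subset I^d$ be effectively closed, and take $M_1,M_2,c,s$ from Lemma 2.5. Put $\varphi_j(t)=(j+t)/4$ for $0\le j\le3$. Consider unknown functions $\zeta:I\to I^{2d}$ and $\xi^0,\xi^{l,j}:I\to I^q$, for $1\le l\le L-1$ and $j=1,2$, subject to

$$\xi^{1,j}=M_j\xi^0,\qquad2\xi^{l+1,j}=\xi^{l,j}\ \ (l\le L-2),\qquad\langle c,\xi^0\rangle\ge0, \tag{3.1}$$

$$2\xi^0(\varphi_j(t))=r^j(t)\qquad(0\le j\le3), \tag{3.2}$$

where $r^0=r^3=s(\zeta)$ and $r^j=\xi^{L-1,j}$ for $j=1,2$.

A scalar unknown $\chi$ is a *variable*, and $\chi$ and $1-\chi$ are its *literals*. After clearing denominators, (3.1) becomes a list of inequalities, each bounding a sum of literals, with repetitions, by a positive integer. If a right side is zero, we add the inequality $\xi^0_1+(1-\xi^0_1)\le1$ to it. Coordinate $i$ of (3.2) becomes

$$8\xi^0_i(\theta)+4(1-r^j_i(t))\le4,\qquad8(1-\xi^0_i(\theta))+4r^j_i(t)\le8,\qquad\theta=\varphi_j(t). \tag{3.3}$$

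We regard each of these as a single inequality for $\theta\in I$. It has twelve occurrences of literals: eight of a literal of $\xi_i^0$, and one *rescaled* occurrence for each $j$.

The *tester* for $Z$ is built as follows.

- There is one O-D pair for each variable, and one, called a *relay*, for each occurrence of a literal. Let $n_0$ be the number of these pairs. Each has demand $D$ and two *inner routes*, which begin with a common *entrance* arc of capacity $1$.
- The inner routes of a variable correspond to its two literals.
- Each inequality gives a *constraint arc*, whose capacity is its right side.
- One inner route of a relay passes through a *copy arc* of capacity $1$, which is also placed on the route of the literal concerned. The other crosses the constraint arc, along $\varphi_j$ if the occurrence is rescaled.
- All $n_0$ pairs are residents of one gauge with two lanes and capacity $\mathcal N=n_0(D-1)+1$.
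- There are $2d$ *input dials*. The last arcs of the plus and minus routes of the $k$th one are also placed on the routes of $1-\zeta_k$ and $\zeta_k$, respectively. We call them *input arcs*.

Entrance, copy, constraint and input arcs are called *inner arcs*.

**Step 5 (wiring).** For $1\le i\le d$ take dials $X_i,Y_i$ and testers for the effectively closed sets

$$Z_i^+=\{u:u_i\le G_i(u)\},\qquad Z_i^-=\{u:u_i\ge G_i(u)\}.$$

The dials $X_i$ and $Y_i$ read each other's gauges positively, and their minus routes begin with the shift $514\varepsilon$. The dial $X_i$ also reads the gauge of the tester for $Z_i^+$ positively, and that for $Z_i^-$ negatively. In every tester, the $k$th input dial reads negatively the gauge of the $k$th member of $(X_1,\dots,X_d,Y_1,\dots,Y_d)$.

**Remark 3.3.** The graph is acyclic. To order the listed arcs, put the bypasses, the entrances and the nonfinal arcs of dial routes first. Follow them by the remaining contracting lenses, the constraint arcs, the remaining dilating lenses and all other arcs, respecting the order along each route.

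The routes are the only O-D paths. Apart from the choice after an entrance, a path can change routes only at a lens, a lane, or a copy, input or constraint arc.

- A change onto a free route, or off a literal route, leads directly to another pair's destination.
- A change from a free route onto the crossing route leads to no further arc of the original pair. Indeed, no route crosses two lanes of one gauge, and the routes of $X_i$ contain no inner arcs.
- A change from a relay or an input dial onto a literal route leads to no further arc of that pair.
- After a change at a constraint arc, only lenses of another relay remain.

For $v\ge0$ put

$$U^v(\theta)=(\Phi^{-1}(\theta+v)-\theta)^+.$$

This function is positive exactly on $\{f<v\}$, equals $v$ on $[-v,1-v]$, and has slopes in $[-\frac12,1]$.

**Lemma 3.4.** *Suppose that $N$ is large and every lane has capacity at least $N$. In every DUE, connectors have no queues and lenses have delay $U^H$. All lanes of a gauge have the same delay $U^V$, where $V$, the* value *of the gauge, is the least cost of its free routes. The free routes are used only during $\{f\le V\}$. The total mass entering the gauge during this interval is $\mathcal N|\{f\le V\}|$ if $V>0$, and at most $\mathcal N$ if $V=0$.*

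*Proof.* A connector following a listed arc has no queue, by the choice of its capacity. Lemma 2.4 then gives the same for initial connectors.

Let $e$ be a lens or a lane whose crossing route brings inflow at most $\nu_e/4$. Put $v=\min_\theta[\Phi(\theta+U_e(\theta))-\theta]$, so that $U_e\ge U^v$. On a component of $\{U_e>U^v\}$ the free routes cost more than $v$ and are unused. There $U_e'\le-\frac34<(U^v)'$, which is impossible because $U_e-U^v$ vanishes at the left end. Thus $U_e=U^v$. In particular, $e$ at most doubles the bound on the rate of the crossing route.

Dial routes start at rate at most $2$, by Lemma 2.4. Relay routes leave each inner arc at rate at most its capacity. Induction along each route therefore gives the required inflow bound at all lenses and lanes when $N$ is large.

A lane whose $v$ exceeded that of another lane would have no free users. It would then have no queue and $v=0$, a contradiction. The statements on times and mass follow from $\Phi(\theta+U_e)-\theta\ge f(\theta)$ and (2.2).

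The bypass of a lens has a queue for total time less than $1$, so its least cost is $H$. The free route is used, since otherwise its least cost would be $0$. Hence $v\le H$, and the free route carries at most $N(\theta_+-\theta_-)$. So the bypass is used as well, and $v=H$. □

**Lemma 3.5.** *For suitable $R$ and $H$, the following holds for every flow in which connectors have no queues and lenses have delay $U^H$. Let $p$ be an inner route or a dial route, with initial shift $\kappa_p\in\{0,514\varepsilon\}$. Then $\Psi_p(t)\ge\min\{1,f(t)\}$. For $t\ge-3$,*

$$a_p(t)=t+\kappa_p+\sum_e\mu_{pe}U_e(\theta_{pe}(t)) \tag{3.4}$$

*whenever either side is less than $3$. The sum is over the crossed arcs other than lenses, and the entry time $\theta_{pe}(t)$ is the image under $\varphi_{pe}$ of the partial sum preceding $e$. If $\Psi_p(t)\le\frac1{16}$, then (3.4) holds and all its partial sums lie in $\{f\le\Psi_p(t)\}$.*

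*Proof.* For $H$ large in terms of $R$, we have $U^H(\theta)=(\theta_+-\theta)^+/2$ for $\theta\ge\theta_+-R-3$, and $U^H(\theta)=(\theta-\theta_-)^+$ for $\theta\le\theta_-+R+3$. On $[-R,R]$, a contracting lens with its shifts therefore acts as $\max\{t/2,t-\frac32\}$, and a dilating lens as $\max\{2t,t-3\}$. On all of $\mathbb R$, both maps are nondecreasing and at least $t-3$.

Consequently a crossing sends $t$ to $t+\mu U_e(\varphi(t))$ if both numbers lie in $[-3,3]$. If $t\ge-3$ and either number exceeds $3$, the result is at least $3$ by monotonicity. This proves (3.4).

For $|t|\le R$, monotonicity gives $a_p(t)\ge t$, so $\Psi_p(t)=\Phi(a_p(t))-t\ge f(t)$. For $|t|>R$ and a route with $m$ lenses, $\Psi_p(t)\ge f(t-3m)-3m\ge1$ when $R$ is large. Finally, if $\Psi_p(t)\le\frac1{16}$, then $t\le a_p(t)$ and both numbers lie in the interval $\{f\le\Psi_p(t)\}\subset[-1,2]$. □

For a dial route put $c_p=\kappa_p+\sum\mu_{pe}V_e$. The sum is over its lanes, and $V_e$ is the value of the gauge containing $e$.

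**Lemma 3.6.** *For large $\mathcal N_0$ and $D$, every DUE has the following properties.*

(i) *Each variable and relay has equilibrium cost $V$, the value of its tester's gauge.*

(ii) *The least cost of a dial route lies in $[c_p,c_p+2V]$, where $V$ is the tester's value for an input dial and $0$ otherwise. Its users reach the last arc with delay exactly $c_p$.*

(iii) *The gauge of a dial with setting $x$ has value $\varepsilon(1+x)^8$. If $m_0$ is the total mass using the entrances of a tester, then*

$$V=\frac{\delta^8}{16},\qquad\delta=\frac{(n_0-m_0)^+}{2\mathcal N}. \tag{3.5}$$

(iv) *On the inner arcs of a tester, $U_e\le2V$.*

*Proof.* The total mass using a dial's gauge is $\mathcal N_0+1+x$. For a tester's gauge it is $\mathcal N+n_0-m_0$. By Lemma 3.4, all gauge values become uniformly small as $\mathcal N_0$ and $D$ grow. We may thus assume that they, and all the numbers $c_p+2V$, are at most $2^{-20}=f(-\frac14)$.

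(i) Users of inner routes pay at most $V$. By Lemma 3.5 they leave their entrance during $[-1,2]$, so each entrance carries mass at most $3<D$. Every pair therefore uses the gauge.

(ii) A departure of cost at most $2^{-20}$ has all partial sums in $[-\frac14,\frac54]$. It enters each lane during $[\frac18,\frac78]$, where the delay equals the gauge value. Its cost is therefore

$$c_p+U_e(t')+f(t'+U_e(t')),\qquad t'=t+c_p, \tag{3.6}$$

where $e$ is the last arc. This gives the lower bound.

On the open set $\{U_e>V\}$ only the dial sends flow into $e$. By (2.2) this set has measure at most $1$, so it omits some $t'\in I$. Formula (3.6) applies to this $t'$ by (3.4), and gives a cost of at most $c_p+2V$.

(iii) We have just seen that all crossing flow enters the lanes during $I$. The claim follows from Lemma 3.4 and $|\{f\le\delta^8/16\}|=1+2\delta$.

(iv) Every user of an inner arc meets a delay of at most $2V$ there. If $\max U_e>0$, flow enters $e$ in every left neighbourhood of the first maximum point. Continuity gives the bound. □

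We now fix a tester and a DUE. The letter $C$ denotes constants independent of $D$, of the horizon and of the equilibrium. Constants $C_0$ depend only on the data of Lemma 2.5, and in particular not on $L$. By (3.5), $\delta$ is as small as we wish when $D$ is large.

For a route of an input dial, we measure departure time at the entry to its last arc, disregard the earlier arcs, and subtract $c_p$ from its cost. With this convention, all users of inner arcs depart and arrive during $[-2\delta,1+2\delta]$. Their departure rates and the inflows of inner arcs are at most $C$, by Lemma 2.4 and the capacities of the preceding arcs. Formula (3.4) holds on $[-1,2]$, and there

$$|\theta_{pe}(t)-\varphi_{pe}(t)|\le CV. \tag{3.7}$$

**Lemma 3.7.** *On every inner arc, $\int|U_e'|\le C\delta^4$.*

*Proof.* The images of the measures $h_p\,dt$ under the maps $\theta_{pe}$ add up to $g_e\,d\theta$. Hence, for $h_p\,dt$-almost every $t$, each $U_e$ on $p$ is differentiable at $\theta_{pe}(t)$, with $1+U_e'>0$. By the chain rule in (3.4),

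$$a_p'(t)=\prod_e\big(1+U_e'(\theta_{pe}(t))\big).$$

Since $\Phi(a_p(t))-t$ is constant on the used departure times, we also have $a_p'=1/(1+f'(a_p))$ at almost all of them. Thus $\log a_p'\le C\delta^7$ for used $t<0$, and $\log a_p'\le0$ for used $t\ge0$. By (2.2) and $\int U_e'=0$,

$$\sum_e\nu_e\int\big[(1+U_e')\log(1+U_e')-U_e'\big]=\sum_e\int g_e\log(1+U_e')=\sum_p\int h_p\log a_p'\le C\delta^8.$$

As $-1\le U_e'\le C$, the first integrand is at least $(U_e')^2/C$. The supports are uniformly bounded, so the Cauchy–Schwarz inequality completes the proof. □

A *cell of depth $n$* is an interval

$$\varphi_{j_1}\circ\dots\circ\varphi_{j_n}\circ\varphi_j(I),\qquad j_1,\dots,j_n\in\{1,2\},\quad j\in\{0,3\}. \tag{3.8}$$

There are $2^{n+1}$ such cells, each of length $4^{-n-1}$. The cells of all depths partition $I$ up to a null set. The variables $\zeta_k$, their relays, and the entrance, copy and input arcs on their routes are assigned the single cell $I$ instead. All other variables, relays and inner arcs are assigned the cells (3.8). An inner route has the cells of its pair, and an input route has the cell $I$. Then $\varphi_{pe}$ maps the cells of $p$ onto those cells of $e$ that lie in $\varphi_{pe}(I)$.

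Let $\bar h_p(J)$ be the mean of $h_p$ on $J$. When $V>0$, put

$$\bar U_e(J)=\frac1{V|J|}\int_JU_e,\qquad B_{pe}(J)=\frac1{V|J|}\int_Jh_p(t)U_e(\theta_{pe}(t))\,dt.$$

Write $\omega(J)$ for an error bound of the form $C\delta$ if $|J|\ge\frac1{16}$, and $C\delta^4/|J|$ otherwise.

**Lemma 3.8.** *Let $V>0$.*

(a) *For a cell $J$ of an inner route $p$,*

$$\sum_e\mu_{pe}\bar U_e(\varphi_{pe}J)\ge1-\omega(J),\qquad\sum_e\mu_{pe}B_{pe}(J)\le\bar h_p(J).$$

(b) *For a cell $J'$ of an inner arc $e$, summing over the routes $p$ and their cells $J$ with $\varphi_{pe}J=J'$,*

$$\sum\mu_{pe}\bar h_p(J)\le\nu_e+\omega(J'),\qquad\sum\mu_{pe}B_{pe}(J)\ge\nu_e\bar U_e(J')-\omega(J').$$

(c) *For a cell $J$ of a literal route $p$ and an inner arc $e$ on it,*

$$\bar U_e(J)-B_{pe}(J)\le2(1-\bar h_p(J))+\omega(J).$$

(d) *For an input route $p$ of mass $z_p$ with last arc $e$, we have $B_{pe}(I)\le z_p\bar U_e(I)+\omega(I)$.*

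*Proof.* By (3.7), Fubini's theorem and Lemma 3.7,

$$\int_I|U_e(\theta_{pe}(t))-U_e(\varphi_{pe}(t))|\,dt\le CV\int|U_e'|\le CV\delta^4. \tag{3.9}$$

(a) For $t\in I$ the cost is at least $V$, and the penalty is at most $CV^8$. Average over $J$ and use (3.9). The second inequality holds because users pay exactly $V$.

(b) The flow departing in $J$ has mass $\mu_{pe}|J'|\bar h_p(J)$ and enters $e$ within $CV$ of $J'$. By (2.1), an interval of length $\ell$ admits mass at most $\nu_e(\ell+2V)$. This gives the first inequality.

For the second, (2.2) yields

$$\int_{J'}g_eU_e=\nu_e\int_{J'}(1+U_e')U_e\ge\nu_e\int_{J'}U_e-CV^2.$$

Two kinds of users enter during $J'$ without being counted in the sum. Those with $\varphi_{pe}(t)\notin J'$ enter within $CV$ of an endpoint of $J'$, so their mass is at most $CV$. Those with $\varphi_{pe}(t)\in J'$ and $t\notin I$ have mass at most $C\delta$. The second kind occurs only when $J'$ comes within $\delta/2$ of $\frac14$, $\frac12$ or $\frac34$, which forces $|J'|\ge\frac1{16}$ for small $\delta$. All these users meet a delay of at most $2V$. Divide by $V|J'|$.

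(c) By (3.9), the left side is at most $\omega(J)$ plus twice the mean of $(1-h_p)^+=1-h_p+(h_p-1)^+$. By (2.2), $(h_p-1)^+\le|U_{e_0}'|$ for the entrance $e_0$ of $p$. Apply Lemma 3.7.

(d) By (3.6), every user of $p$ meets a delay of at most $\min_IU_e+CV^8$ on $e$. □

A *unit* is a variable or relay together with one of its cells. We assign *levels* as follows. Units of $\zeta$ have level $-1$. On a cell of depth $n$, units of $\xi^0$ have level $nL$ and units of $\xi^{l,j}$ have level $nL+l$. On each cell of a constraint arc, the inequality involves variable units of at most two consecutive levels. The relay units feeding that cell receive the largest level involved. The *deficit* of a unit with inner routes $p,p'$ and cell $J$ is

$$\iota=(1-\bar h_p(J)-\bar h_{p'}(J))^+.$$

If $u\in Z$, the choice $\zeta\equiv\Gamma(u)$ determines a solution of (3.1)–(3.2) that is constant on cells. Indeed, on the cell (3.8) the vector $\xi^0$ is a positive multiple of $M_{j_1}\cdots M_{j_n}s(\Gamma(u))$. The values of the variable units of level $k\ge0$ sum to at most $q2^{-k}$.

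This solution defines a *reference flow* $h^*$ on $I$. Each literal route carries the value of its literal. A relay for the literal $\ell$ sends $\ell$ to the constraint arc and $1-\ell$ to the copy arc. The $k$th input dial sends the constant rates $\Gamma_k(u)$ and $1-\Gamma_k(u)$. On every cell of every inner arc,

$$\sum_p\mu_{pe}h_p^*\le\nu_e. \tag{3.10}$$

**Lemma 3.9.** *The integers $L$ and $D$ can be chosen so that the following holds for every DUE and every $u\in I^d$. If the settings of the input dials differ from the coordinates of $\Gamma(u)$ by at most $V/\varepsilon$, then $V=0$ if and only if $u\in Z$.*

*Proof.* For a variable unit, write $\bar\chi$ for the mean flow on the route of the literal $\chi$.

**Case 1: $V=0$.** Inner arcs have no queues, and all departures take place in $I$. By (3.5), $m_0\ge n_0$, so every entrance is saturated on $I$. The copy arcs force each relay to send at least the flow of its literal to the constraint arc. Hence the means $\bar\chi$ satisfy (3.1)–(3.2) cell by cell. The input arcs give $\bar\zeta=\Gamma(u)$. By Lemma 2.5, $u\in Z$.

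**Case 2: $V>0$.** Suppose that $u\in Z$. We show that $n_0-m_0\le C\delta$. By (3.5), $n_0-m_0=2\mathcal N\delta$, so this is impossible for large $D$.

Choose an even integer $K$ with $2^{-K}\le\delta<2^{2-K}$. Units of level at most $KL$ involve only the cell $I$ and cells of depth at most $K$. The associated errors $\omega$ sum to at most

$$C(\delta+8^K\delta^4)\le C\delta. \tag{3.11}$$

Let $E_k$ be the sum of the deficits at level $k$, and put $S_k=\sum_{j\le k}E_j$. Let $A_k$ be the sum of $\bar\chi$ over the variable units of level $k$.

Apply the first part of Lemma 3.8(b) to the copy arcs. It shows that a relay's mean flow to its constraint arc is at least the mean flow of its literal, minus the relay's deficit and $\omega$. The mean flow of a literal $1-\chi$ is at least $1-\bar\chi-\iota$. Now apply the same part to the constraint arcs. The means $\bar\chi$ satisfy each inequality of the system, up to $C_0$ times the deficits involved and errors $\omega$. The equations of the system reduce the sum of the variables by at least half from one level to the next. Hence

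$$A_0\le C_0+C\delta,\qquad A_k\le\tfrac12A_{k-1}+C_0(E_{k-1}+E_k)+C\delta\quad(1\le k\le KL). \tag{3.12}$$

Next fix $0\le k\le KL$. Each unit has total reference flow $1$, and its total mean flow is at most $1+\omega$. Sum Lemma 3.8(a) over the routes and cells of all units of level at most $k$, giving each cell weight one regardless of its length. With (3.11), we obtain

$$S_k\le\sum_{p,J}\big(h_p^*(J)-\bar h_p(J)\big)+C\delta\le\sum_{p,J}\sum_e\mu_{pe}\big[h_p^*(J)\bar U_e(\varphi_{pe}J)-B_{pe}(J)\big]+C\delta. \tag{3.13}$$

Group the last sum by arcs and their cells. There are three possibilities.

1. All routes belonging to the arc cell occur in the sum. Its contribution is at most $\omega$, by (3.10) and the second part of Lemma 3.8(b).
2. The arc is an input arc, and only the input route $p'$ is missing. By the same two inequalities, the contribution is at most $B_{p'e}-h^*_{p'}\bar U_e+\omega$. This is at most $C\delta$, by Lemma 3.8(d) and the hypothesis on the settings.
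3. The arc is a copy arc whose variable unit has level $k$ and whose relay unit has level $k+1$. For a literal $\chi$, the contribution is at most twice its reference value. For a literal $1-\chi$, it is at most $2(\bar\chi+\iota)+\omega$, by Lemma 3.8(c).

Every variable has at most $C_0$ relays. Thus $S_k\le C_0(2^{-k}+A_k+E_k)+C\delta$, and (3.12) gives

$$S_k\le C_0\Big(2^{-k}+\sum_{j=0}^k2^{j-k}E_j\Big)+C\delta. \tag{3.14}$$

The constant $C_0\ge1$ in (3.14) does not depend on $L$, so we may fix $L\ge32C_0$. Sum (3.14) over $mL<k\le(m+1)L$. Since $S_k$ is nondecreasing,

$$S_{mL}\le\tfrac1{16}S_{(m+1)L}+2^{-mL}+C\delta\qquad(0\le m<K).$$

Deficits are at most $1$, so $S_{KL}\le C2^K$. Backward induction gives

$$S_{mL}\le C(16^{m-K}2^K+2^{-mL}+\delta).$$

At $m=K/2$ the right side is at most $C\delta$. Using monotonicity for smaller $m$, we get

$$S_{mL}\le C(16^{m-K}2^K+\delta)\qquad(0\le m\le K).$$

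A unit of depth $m-1$ has level at most $mL$, and its cell has length $4^{-m}$. Units with the cell $I$ have level at most $0$. The cells of depth at least $K$ have total length $2^{-K}$. Therefore

$$n_0-m_0\le S_0+\sum_{m=1}^K4^{-m}S_{mL}+n_02^{-K}\le C(\delta+2^{-K})\le C\delta.\qquad\square$$

We can now prove the main result.

**Theorem 3.10.** *Let $G:I^d\to I^d$ be computable. There are a network as in Definition 2.1, with the penalty (2.3), O-D pairs $w_1,\dots,w_d$ and rationals $\alpha,\beta>0$ such that, for every long horizon,*

$$\{(v_{w_1}(h),\dots,v_{w_d}(h)):h\text{ is a DUE}\}=\{\alpha\mathbf 1+\beta u:G(u)=u\}.$$

*Proof.* Use Construction 3.2. Let $w_i$ be the resident of the gauge of $X_i$, and put $\alpha=T_A+\varepsilon$ and $\beta=255\varepsilon$.

*Every equilibrium gives a fixed point.* Let $x_i,y_i$ be the settings of $X_i,Y_i$. For a dial, let $\Delta$ be $c_p$ for its plus route minus $c_p$ for its minus route. For $Y_i$, Lemma 3.6 gives

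$$\Delta=2\varepsilon\big[(1+x_i)^8+(1+y_i)^8-257\big].$$

If $\Delta>0$, then $y_i=0$, which makes $\Delta\le0$. If $\Delta<0$, then $y_i=1$, which makes $\Delta\ge0$. So $\Delta=0$, and $(x,y)=\Gamma(u)$ for some $u\in I^d$. In the original clock, $v_{w_i}=T_A+\varepsilon(1+x_i)^8=\alpha+\beta u_i$.

For the $k$th input dial of a tester, with setting $z$, we have $\Delta=2\varepsilon[(1+z)^8-(1+\Gamma_k(u))^8]$. By Lemma 3.6(ii), $\Delta>2V$ would force $z=0$, and $\Delta<-2V$ would force $z=1$. Both are contradictory, so $|z-\Gamma_k(u)|\le V/\varepsilon$. By Lemma 3.9, the value $V_i^\pm$ of the tester for $Z_i^\pm$ vanishes exactly when $u\in Z_i^\pm$.

For $X_i$ we now have $\Delta=2(V_i^+-V_i^-)$. If $u_i>G_i(u)$, then $V_i^+>0=V_i^-$. Hence $x_i=0$ and $u_i=0$, contradicting $G_i(u)\ge0$. In the same way, $u_i<G_i(u)$ forces $u_i=1$, contradicting $G_i(u)\le1$. Thus $G(u)=u$.

*Every fixed point gives an equilibrium.* Let $G(u)=u$, so that $u$ lies in every $Z_i^\pm$. Give all dials the settings prescribed by $\Gamma(u)$. Assign the value $\varepsilon(1+x)^8$ to the gauge of a dial with setting $x$, and the value $0$ to every tester's gauge. Then $\Delta=0$ for every dial. Let each dial route depart uniformly on $[-c_p,1-c_p]$, and use the reference flows on the inner routes.

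On a lens or lane with assigned value $v$, where $v=H$ for lenses, let the free routes raise the total inflow to $\nu_e(1+(U^v)')$ on $\{f\le v\}$. The required rate lies in $[0,2\nu_e]$, because the crossing rate is at most $\nu_e/4$. In each gauge this uses exactly the residents' remaining demand, which we divide equally among them. Each lens pair sends its remaining demand uniformly through the bypass, arriving during $I$.

By induction in topological order, lenses and lanes have their assigned delays. All other arcs have no queues; for inner arcs this follows from (3.10). The free routes and bypasses are used at least cost. Variables and relays pay $0$, which is minimal by Lemma 3.5. Dial users pay $c_p$, which is minimal by the argument leading to (3.6). Hence the flow is a DUE with the required costs. □

**Remark 3.11.** The construction is effective in a program for $G$. The polynomial in Lemma 2.5 is found effectively. Each later parameter only has to exceed a bound obtained, through the estimates above, from the finite data already chosen.

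## 4 Application

### 4.1 The possible sets of equilibrium costs

**Proposition 4.1.** *Consider any network as in Definition 2.1, with the penalty (2.3) and a rational horizon.*

(i) *On the set of equilibria, the costs $v_w$ are computable from the cumulative departure functions in the uniform norm.*

(ii) *The set of equilibrium cost vectors of any list of O-D pairs is compact and effectively closed.*

(iii) *If a DUE exists, some computable sequence of rational step functions converges in $L^2$ to a DUE.*

*Proof.* By Lemma 2.4, equilibria satisfy $0\le h_p\le2\max_e\nu_e$. The cumulative functions of the feasible flows with this bound form a computably compact set in the uniform norm.

On this set, process the arcs in topological order. Formula (2.1) computes $U_e$ from the cumulative inflow. The cumulative outflow of a path is $\nu_e$-Lipschitz, and its value at the exit time of $\theta$ is the cumulative inflow at $\theta$. So it is computable too. Hence $\Psi$, the costs $v_w$ and the gap $\sum_p\int\Psi_ph_p-\sum_wQ_wv_w$ are computable. The equilibria are the zeros of the gap. This proves (i) and (ii).

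For (iii), the low basis theorem [12] provides an equilibrium whose cumulative functions are computable from a set with Turing jump $\emptyset'$. Their dyadic difference quotients are orthogonal projections of $h$, with norms increasing to $\|h\|$. Thus $\emptyset'$ computes $\|h\|$, and hence computes $h$ in $L^2$. The limit lemma now gives a computable sequence converging to $h$. □

**Corollary 4.2.** *The following sets occur in place of $\{u:G(u)=u\}$ in (1.3).*

(i) *The solution set of any variational inequality on $I^d$ with a computable operator.*

(ii) *Any effectively closed set $Z\subset I^d$ that contains a computable point.*

*Conversely, every set that occurs is effectively closed.*

*Proof.* For (i), take $G(u)=P_{I^d}(u-\mathcal Au)$. For (ii), write $Z$ as the zero set of a computable $\lambda:I^d\to I$, choose a computable $u_0\in Z$, and take $G(u)=u+\lambda(u)(u_0-u)$. The converse is Proposition 4.1(ii). □

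### 4.2 Computing dynamic user equilibria

**Corollary 4.3.** *There is a network with the penalty (2.3), and two O-D pairs in it, such that for every long rational horizon equilibria exist but $(v_{w_1}(h),v_{w_2}(h))$ is noncomputable for every DUE $h$. In particular, no computable sequence of flows converges in $L^2$ to a DUE with a computable error bound tending to zero.*

*Proof.* Apply Theorem 3.10 to the map of Lemma 2.3(ii). It has fixed points by Brouwer's theorem. A sequence with a computable error bound would make the cumulative departures of its limit computable. By Proposition 4.1(i), the costs would then be computable. □

Together with Proposition 4.1(iii), this answers the second question of the introduction. A strongly convergent computable sequence exists whenever an equilibrium does, with no monotonicity assumption. However, there need not be any computable rule that tells when a prescribed distance from the limit has been reached.

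**Corollary 4.4.** *No algorithm takes a network that has a DUE, a long rational horizon, an O-D pair $w$ and a rational $\eta>0$, and always returns a number within $\eta$ of $v_w(h)$ for some DUE $h$.*

*Proof.* Let $\mathcal S_0,\mathcal S_1$ be disjoint computably enumerable sets that no computable set separates. Put $b_n=2^{-k}$ if $n$ enters $\mathcal S_1$ at step $k$, $b_n=-2^{-k}$ if it enters $\mathcal S_0$ at step $k$, and $b_n=0$ otherwise. The maps $G_n(u)=P_I(u+b_n)$ are uniformly computable. Their only fixed point is $1$ for $n\in\mathcal S_1$, and $0$ for $n\in\mathcal S_0$. By Theorem 3.10 and Remark 3.11, running the algorithm with $\eta=\beta/3$ would separate the two sets. □

Both corollaries concern distance to an equilibrium. They do not rule out computing flows with a small gap.

## 5 Examples

**Example 5.1.** Let $d=1$ and $\mathcal Au=\cos(\pi u/2)$, a rescaling of an example in [14]. The solution set on $I$ is $\{0,1\}$. Corollary 4.2 gives a network in which one O-D pair has exactly two equilibrium costs. By Proposition 4.1(i), the set of equilibria is disconnected. A continuous pseudomonotone operator has a convex solution set, and $\Psi$ is continuous [10]. So the delay operator of this network is not pseudomonotone.

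**Example 5.2.** The middle-thirds Cantor set and the Sierpiński carpet are effectively closed and contain the origin. Hence the equilibrium costs of one O-D pair in a finite rational network can form a Cantor set, and those of two pairs can form a Sierpiński carpet.
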